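# Decomposing Anonymous Survey Rating Data

Claude

*Autonomous unpublished manuscript*

**Abstract** A survey rating data set is (k, ε)-anonymous if its proximity graph has minimum degree at least k−1. It is k-decomposable if that graph can be partitioned into cliques of at least k records. Sun, Wang, Li and Pei obtain the first property by enforcing the second, and show by an example that the two differ. We measure the difference by the least K for which every (K, ε)-anonymous data set with p non-sensitive issues is k-decomposable.

Let p be fixed and let λ = log₂(2 + min(k, ε)). We prove that this threshold is Θ(k) for one issue and Θ(kλ) for two or three issues. For four or five issues it is kλ² up to a factor O(log² λ). For p ≥ 6 it lies between Ω(k(λ/log λ)^{⌊p/2⌋}) and O(kλ^{(p+1)/2}). The lower bounds use a rating scale of length 2ε+1, and the upper bounds come with a polynomial-time algorithm. Thus, on long scales, no constant multiple of k suffices even for two issues. For unrestricted p, the threshold lies between 2^p(k−1)+1 and 2^{p+3}k².

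**Keywords** (k, ε)-anonymity · survey rating data · clique decomposition · dominance graphs

## 1 Introduction

Ratings on harmless issues can identify the participants of a survey and so expose their sensitive ratings. Sun, Wang, Li and Pei [14] proposed (k, ε)-anonymity as a protection: every record must have k−1 others whose non-sensitive ratings are within ε of its own. In the graph that joins such records, this is a condition on the minimum degree.

Modifying a record to raise one degree can lower other degrees. To avoid this domino effect, the method of [14] aims at a stronger property, a partition of the graph into cliques of at least k records. This paper asks how much stronger that property is.

### 1.1 Motivation

Corollary 1 of [14] states that k-decomposability implies (k, ε)-anonymity, and Fig. 6 there shows that the converse fails for graphs. Table 1 shows that raising the level of anonymity need not restore it.

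| ID | issue 1 | issue 2 |
|---|---|---|
| t₁, t₂, t₃ | 3 | 3 |
| t₄ | 2 | 2 |
| t₅ | 2 | 4 |
| t₆ | 4 | 2 |
| t₇ | 4 | 4 |

**Table 1** A (4, 1)-anonymous data set that is not 2-decomposable. Each of t₄, …, t₇ needs its own partner among t₁, t₂, t₃.

With p issues, every neighborhood is covered by 2^p cliques. Hence every record of a (2^p k, ε)-anonymous data set lies in a clique of size k. One might expect a further constant factor to make these cliques disjoint, but we show that it does not. Our question is therefore:

*How much anonymity forces k-decomposability, with the same ε and without changing any rating?*

### 1.2 Contributions

Let κ(p, ε, k) be the least K such that every (K, ε)-anonymous data set with p non-sensitive issues, on any rating scale, is k-decomposable. Table 2 gives our bounds. They hold for all integers k ≥ 2 and ε ≥ 1, with λ = log₂(2 + min(k, ε)). Throughout the paper, hidden constants depend only on p.

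| issues | lower bound on κ | upper bound on κ |
|---|---|---|
| p = 1 | 2k−1 | 9k |
| p = 2, 3 | Ω(kλ) | O(kλ) |
| p = 4, 5 | Ω(k(λ/log λ)²) | O(kλ²) |
| p ≥ 6 | Ω(k(λ/log λ)^{⌊p/2⌋}) | O(kλ^{(p+1)/2}) |
| every p | 2^p(k−1)+1 | 2^{p+3}k² |

**Table 2** Bounds on the decomposition threshold (Theorems 1–4).

Firstly, the lower bounds limit every method that works through clique decomposition. For example, let p = 2 and ε ≥ k. Some data sets are already anonymous at a level of order k log k, yet such a method must distort them to reach level k.

Secondly, the upper bounds give a converse to Corollary 1 of [14] that does not depend on the number of records. They determine the exponent of λ for p ≤ 5. For p ≥ 6 a gap remains in the exponent, of 1/2 for even p and 1 for odd p.

Section 2 discusses related work, and Section 3 defines the threshold. Section 4 constructs the examples. Section 5 proves the upper bounds, and Section 6 concludes.

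## 2 Related Work

The closest work is [14]. The related papers [13,15] develop greedy methods for anonymizing rating data. Relaxations of k-anonymity without a partition have also been studied for relational data [6]. We know of no earlier bound on κ beyond the failure of the exact converse.

If the tolerance may grow, the problem is easy. Choose a maximal set of records at pairwise distance greater than 2ε, as in r-gather clustering [1], and assign every record to a nearest one. This splits a (k, ε)-anonymous data set into groups of size at least k and diameter at most 4ε. Our difficulty is to keep ε unchanged. The Hajnal–Szemerédi theorem [7] does give clique partitions of general graphs, but it needs degrees proportional to the number of nodes.

Our proofs lead to a geometric problem: choose disjoint k-sets of points so that every given orthant contains one of them. Without disjointness, such families are studied as Mnets [10]. Polychromatic colorings for octants [9] are a related, weaker requirement. Our examples use two familiar objects, the root-to-leaf paths of indecomposable coverings [11] and the boxes of range searching lower bounds [5].

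As a tool, we need an edge bound for dominance graphs without a large biclique. Bounds of this kind appear in [2,4]. Chalermsook, Orgo and Zarsav [3] prove a linear bound in dimension three and one with logarithmic exponent p−3 in dimension p. We need unequal biclique sides and, for p ≥ 5, a smaller exponent, so we prove the required form in full. Its binary levels come from range trees, as in [4]. Its rich patterns resemble the bulky edges of [3], and passing to the smaller half of the coordinates follows Seidel [12]. Our algorithm uses exponential weights in the manner of Young [16], and Theorem 4 uses Haxell's matching theorem [8].

## 3 The decomposition threshold

In the model of [14], a record has p non-sensitive ratings from {1, …, r, null}. Two numerical ratings have dissimilarity equal to their absolute difference. Two nulls have dissimilarity 0, and a null and a number have dissimilarity r. Sensitive ratings play no role here.

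**Definition 1 (Anonymity and decomposability [14])** Two records are *neighbors* if their dissimilarity is at most ε on every non-sensitive issue. A data set is *(K, ε)-anonymous* if every record has at least K−1 neighbors other than itself. It is *k-decomposable* if it can be partitioned into cliques of at least k records each.

If ε ≥ r, the graph is complete. Otherwise, replacing null by the number −ε leaves the graph unchanged. We may therefore regard a data set as a finite multiset in ℤ^p, in which neighbors are at ℓ∞-distance at most ε. Conversely, every such multiset is a translate of a rating data set.

**Definition 2 (Decomposition threshold)** For integers p ≥ 1, ε ≥ 1 and k ≥ 2, κ(p, ε, k) is the least K such that every (K, ε)-anonymous data set with p non-sensitive issues is k-decomposable.

The threshold has a direct meaning for distortion. Let D₁(T, K) be the least distortion that makes T (K, ε)-anonymous. Let D₂(T, k) be the least distortion that makes T k-decomposable. These are the optima of Problems 1 and 2 of [14], and we give them the value ∞ when there is no solution.

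**Proposition 1** *If K ≥ κ(p, ε, k), then D₂(T, k) ≤ D₁(T, K) for every T with p non-sensitive issues. If K < κ(p, ε, k), then some such T has D₁(T, K) = 0 < D₂(T, k).*

*Proof* In the first case, every solution of Problem 1 at level K is a solution of Problem 2 at level k. In the second case, take a (K, ε)-anonymous data set that is not k-decomposable. ∎

## 4 Anonymous data that cannot be decomposed

In this section, we encode points and boxes as records and then choose boxes that obstruct every decomposition. Adding a constant issue does not change the graph, so it suffices to treat p = 2q. Since κ ≥ k and λ is bounded for k < 4, we may assume k ≥ 4.

### 4.1 Guests and hosts

Put c = ⌊k/4⌋, and let n be a positive integer with n^q ≤ min(k/2, ε). Let 𝓡 be a family of boxes in {0, …, n−1}^q. We create two kinds of records.

- Each point x gives one *guest*. Its ratings on issues 2j−1 and 2j are 1+x_j and n−x_j.
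- Each box ∏_j [l_j, r_j] in 𝓡 gives c identical *hosts*. Their ratings on these issues are ε+1+l_j and ε+n−r_j.

All ratings lie in {1, …, 2ε+1}. The guests form a clique, and so do the hosts. On issues 2j−1 and 2j, a host exceeds a guest by ε+l_j−x_j and ε+x_j−r_j. Both numbers are nonnegative. Hence a host and a guest are neighbors exactly when the box contains the point. We use two consequences.

**(A)** If every point lies in at least d boxes, the data set is (cd, ε)-anonymous.

**(B)** Every clique of at least k records contains at least k/2 ≥ 2c hosts, because there are at most k/2 guests.

When n = β^ℓ, a *β-adic interval* is a subset of {0, …, n−1} of the form {iβ^h, …, (i+1)β^h−1}. Two such intervals are nested or disjoint. A *β-adic box* is a product of q such intervals. The *apex* of a clique that contains guests is the smallest β-adic box containing those guests. If 𝓡 consists of β-adic boxes, the box of every host in the clique contains the apex.

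### 4.2 Two issues

**Theorem 1** *For p ≥ 2, κ(p, ε, k) = Ω(kλ).*

*Proof* Take q = 1, β = 2 and ℓ = ⌊log₂ min(k/2, ε)⌋. Let 𝓡 consist of all dyadic intervals. By (A), the data set is (c(ℓ+1), ε)-anonymous, and c(ℓ+1) = Ω(kλ).

Suppose that it has a k-decomposition. The apexes of the cliques containing guests cover {0, …, n−1}. Hence the distinct inclusion-maximal apexes, say j of them, partition this set. Choose one clique for each of them.

The dyadic intervals containing at least one maximal apex form a binary tree with j leaves, in which every internal node has two children. There are 2j−1 such intervals. The chosen cliques therefore contain at most (2j−1)c hosts in total. By (B), they contain at least 2jc hosts, a contradiction. ∎

### 4.3 More issues

Each further pair of issues costs almost another logarithm.

**Theorem 2** *For p ≥ 2, κ(p, ε, k) = Ω(k(λ/log λ)^{⌊p/2⌋}).*

*Proof* Let ℓ ≥ 0 be the largest integer with (ℓ+2)^{q²ℓ} ≤ min(k/2, ε). By maximality, (ℓ+1) log(ℓ+3) = Ω(λ), so ℓ+1 = Ω(λ/log λ). Put β = (ℓ+2)^q and n = β^ℓ, and let 𝓡 consist of all β-adic boxes. Every point lies in exactly (ℓ+1)^q of them. By (A), the data set is (c(ℓ+1)^q, ε)-anonymous.

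Give each host a weight equal to the number of points in its box. The total weight is c(ℓ+1)^q n^q.

Suppose that there is a k-decomposition, and consider a clique with apex R. At most c of its hosts have the box R. By (B), at least c of its hosts have boxes that strictly contain R, and each such box has at least β|R| points. The hosts of this clique thus weigh at least cβ|R|.

The cliques are disjoint and their apexes cover all n^q points. Hence the total weight is at least cβn^q. This contradicts β > (ℓ+1)^q. ∎

## 5 Decompose anonymous data

In this section, we divide the rating space into cells that are cliques. As in the borrowing case of [14], groups that are too small take records from larger ones. We must choose these records without exhausting the neighborhood of any record that is still waiting. Sections 5.1 and 5.2 provide the necessary bicliques, and Sections 5.3 and 5.4 use them.

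Define

$$e_p=\begin{cases}0 & p\le 3,\\ 1 & p=4,5,\\ (p-1)/2 & p\ge 6.\end{cases}$$

### 5.1 Patterns

**Definition 3 (Levelled set)** A *levelled set* with L levels is a finite set Z with linear orders <₁, …, <_p and maps h₁, …, h_p from Z to {0, …, L−1}, where h_i is nondecreasing along <_i. We write h = (h₁, …, h_p).

**Definition 4 (Pattern)** For distinct x, y ∈ Z, the *pattern* π(x, y) is a vector in {±1, ±2}^p. Its i-th entry is positive if x >_i y and negative otherwise. The entry has absolute value 1 if h_i(x) = h_i(y), in which case i is *tied*, and absolute value 2 otherwise. Patterns σ and τ *clash* if σ_i + τ_i ≥ 3 for some i.

In other words, a clash is a coordinate that is positive in both patterns and is not tied in both. The *sides* σ⁺ and σ⁻ of σ are its sets of positive and negative coordinates.

A *diagonal* is a line in direction (1, …, 1). The grid {0, …, M−1}^j is covered by at most jM^{j−1} diagonals, since the first grid point of each has a zero coordinate. This gives the following fact.

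**(D)** If S is a set of j ≥ 1 coordinates and |Z| > jL^{j−1}, then some pattern of Z has no entry +2 on S.

Indeed, two elements have level vectors whose restrictions to S lie on one diagonal, and we take the lower one first.

**Lemma 1** *There is a constant g_p ≥ 1 with the following property. If Z and Z′ are levelled sets with L levels, and every pattern of Z clashes with every pattern of Z′, then min(|Z|, |Z′|) ≤ g_p L^{e_p}.*

*Proof* Assume that both sets have at least two elements. Since π(y, x) = −π(x, y), the patterns of each set are closed under negation. Hence, for every pattern σ of Z and every pattern τ of Z′:

**(∗)** Each of σ⁺∩τ⁺, σ⁺∩τ⁻, σ⁻∩τ⁺ and σ⁻∩τ⁻ contains a coordinate that is not tied in both patterns.

*Case 1: p ≤ 3.* Condition (∗) needs four coordinates, so this case cannot occur.

*Case 2: p = 4 or 5.* By repeating a coordinate, we may assume p = 5. Suppose that |Z|, |Z′| > 4L. By (∗), every pattern has one side of size two, which we call its *pair*. Let Γ and Γ′ be the graphs on {1, …, 5} whose edges are the pairs of Z and of Z′. By (∗), every edge of Γ shares exactly one vertex with every edge of Γ′.

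Fix a coordinate i. Since both sets have more than L elements, there are patterns σ of Z and τ of Z′ that are both tied at i. The set in (∗) that contains i must then have two elements, so it is the intersection of the two larger sides. Thus i belongs to neither pair. It follows that neither graph has a vertex common to all its edges. Each graph therefore contains a triangle or two disjoint edges.

A triangle is impossible, since no pair meets each of its three edges exactly once. After renumbering, Γ contains 12 and 34, and Γ′ contains 13 and 24. The only further edges that either graph can have are 14 and 23. The two graphs cannot both have a further edge, because those edges would be equal or disjoint. By symmetry, assume Γ′ = {13, 24}.

Every pattern of Z′ now has signs ±(+, −, +, −) on coordinates 1 to 4. Along <₁, each of h₁, −h₂, h₃ and −h₄ is therefore nondecreasing on Z′. Their sum takes fewer than 4L values, so Z′ has a pattern τ tied on all four coordinates. Negating τ if necessary, let τ⁺ be its pair. Then τ equals +1 on τ⁺. By (D), some pattern of Z has no entry +2 on τ⁺. This pattern does not clash with τ, a contradiction.

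*Case 3: p ≥ 6.* Put q = ⌊p/2⌋. Suppose first that a pattern σ of Z is tied everywhere. Negating it if necessary, we have 1 ≤ |σ⁺| ≤ q. Every pattern of Z′ must have an entry +2 on σ⁺. By (D), |Z′| ≤ qL^{q−1}, which suffices. The same argument applies with Z and Z′ exchanged.

We may thus assume that h is injective on both sets. We claim that the vectors h(x) + h(x′), for (x, x′) ∈ Z × Z′, lie on distinct diagonals. Otherwise there are (x, x′) ≠ (y, y′) and t ≥ 0 with

$$h(x)+h(x')=h(y)+h(y')-t(1,\dots,1).$$

If x ≠ y and x′ ≠ y′, a clash of π(x, y) and π(x′, y′) at i gives h_i(x) + h_i(x′) > h_i(y) + h_i(y′). This is impossible. If x = y, then x′ ≠ y′, and injectivity gives t > 0. The pattern π(x′, y′) is then negative everywhere, contrary to (∗). The case x′ = y′ is symmetric.

The claim gives |Z||Z′| ≤ p(2L)^{p−1}, and the lemma follows. ∎

### 5.2 Dominance graphs

**Definition 5 (Dominance graph)** A bipartite graph with sides A and B is a *p-dimensional dominance graph* if its vertices can be placed in ℝ^p so that a ∈ A and b ∈ B are adjacent exactly when a_i ≤ b_i for all i. Several vertices may occupy the same point.

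**Lemma 2** *There is a constant c_p with the following property. Consider a p-dimensional dominance graph in which B occupies at most m points, and let L = ⌊log₂ m⌋ + 1. Let k and s be positive integers. If no k vertices of A have s common neighbors, then the number of edges is at most*

$$c_pL^{e_p}\,(k|B|+s|A|).$$

*Proof* In each coordinate, list the distinct values taken by B. Replace b_i by its rank in this list, and replace a_i by the number of listed values smaller than a_i. All coordinates now lie in {0, …, 2^L−1}, and ab is an edge exactly when a_i < b_i for all i.

For an edge ab, let h_i(ab) be the highest binary position in which a_i and b_i differ. Order the edges at a vertex by the length b_i − a_i, breaking ties arbitrarily. With one endpoint fixed, h_i is a nondecreasing function of this length. The edges at each vertex thus form a levelled set.

Consider an edge e = ab and two further edges ab′ and a′b. Let σ = π(e, ab′) at a and τ = π(e, a′b) at b. We claim that *if σ and τ do not clash, then a′b′ is an edge.* Otherwise, for some i,

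$$a_i<b'_i\le a'_i<b_i .$$

Both further edges are shorter than e in coordinate i, so σ_i and τ_i are positive. As there is no clash, all three edges have the same level h in this coordinate. The four numbers agree above position h. In position h, the number b′_i has digit 1 and a′_i has digit 0. Hence a′_i < b′_i, a contradiction.

Call σ *rich for e at a* if at least s edges f at a have π(e, f) = σ. Call τ *rich for e at b* if at least k edges f at b have π(e, f) = τ. By the claim and the hypothesis, every pattern rich for e at a clashes with every pattern rich for e at b.

At each vertex, divide the edges into classes according to their set of rich patterns. There are at most 2^{4^p} classes. Let C be a class at a vertex of A, with rich patterns Π. Join distinct e, f ∈ C if π(e, f) ∉ Π or π(f, e) ∉ Π. At most 4^p(s−1)|C| pairs are joined. By Turán's bound, C has a subset of size at least |C|/(2·4^p s) with no joined pair. All patterns of this subset lie in Π. The same holds at the vertices of B, with k in place of s.

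Put g = 2·4^p g_p L^{e_p}. Suppose that the class of an edge at its end in A had more than gs elements, and its class at its end in B had more than gk elements. The two subsets just constructed would contradict Lemma 1. So every edge lies in a class of size at most gs at a vertex of A, or in a class of size at most gk at a vertex of B. There are therefore at most 2^{4^p} g(s|A| + k|B|) edges. ∎

### 5.3 Borrowing records

In the next lemma, A holds the records that may be borrowed, and B holds the records that need them.

**Lemma 3** *Let a bipartite graph have sides A and B, where |B| ≤ m. Suppose that B is divided into at most 3^p parts, each of which forms a p-dimensional dominance graph with A. Put L = ⌊log₂ m⌋ + 1 and Λ = ⌈3^p c_p L^{e_p}⌉, and suppose that every vertex of B has at least 11ΛkL neighbors.*

*Then there are a partition P₁, P₂, … of B and disjoint k-sets X₁, X₂, … in A such that each P_j lies in one part and is completely joined to X_j.*

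*Proof* We choose pairs (X, P) one at a time and delete their vertices. Let η = 1/(8Λk). Give each remaining b ∈ B the weight

$$\mu(b)=(1+\eta)^{u(b)},$$

where u(b) is the number of its deleted neighbors. We maintain the invariant that the total remaining weight W is at most m. This holds initially.

Suppose that the invariant holds and B is not yet empty. Since (1+η)^{1/η} ≥ 2 and m < 2^L, we have u(b) < L/η = 8ΛkL. Every remaining b therefore has at least 3ΛkL remaining neighbors.

For a remaining a ∈ A, let d(a) be the total weight of its remaining neighbors. Then Σ_a d(a) ≥ 3ΛkLW, and every nonzero d(a) lies in [1, 2^L). Hence, for some j, the set A_j = {a : 2^j ≤ d(a) < 2^{j+1}} satisfies

$$F:=\sum_{a\in A_j}d(a)\ge 3\Lambda kW,\qquad F\ge 2^j|A_j|.$$

Choose a positive integer M such that s = M2^j/(2Λ) and all the numbers Mμ(b) are integers. Replace each remaining b by Mμ(b) copies. There are MF edges between A_j and these copies. If no k vertices of A_j had s common neighbors within one part, Lemma 2 applied to each part would give

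$$MF\le \Lambda\,(kMW+s|A_j|)\le \frac{MF}{3}+\frac{MF}{2},$$

which is false. So some k-set X ⊆ A_j is completely joined to a set P within one part, with μ(P) ≥ 2^j/(2Λ). In particular,

$$d(a)\le 4\Lambda\,\mu(P)\quad\text{for all } a\in X. \tag{1}$$

Delete X and P. For 0 ≤ x ≤ k we have (1+η)^x ≤ 1+2ηx. By (1), the weights of the surviving vertices increase in total by at most

$$2\eta\sum_{a\in X}d(a)\le 8\eta k\Lambda\,\mu(P)=\mu(P).$$

Deleting P removes weight μ(P), so the invariant is preserved. Since P is nonempty, the process ends with B empty. ∎

Given the coordinates, each step takes polynomial time for fixed p. The coordinatewise minimum z of P has at most m^p possible values in each part. For each candidate z, take all remaining b ≥ z in that part, and take the k remaining vertices a ≤ z with the smallest d(a), if there are that many. One candidate satisfies (1), which is all that the invariant needs.

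### 5.4 The decomposition

**Theorem 3** *We have κ(1, ε, k) ≤ 9k, and κ(p, ε, k) = O(kλ^{e_p+1}) for p ≥ 2. For fixed p, a data set that is anonymous at the stated level can be k-decomposed in polynomial time.*

*Proof* Put m = 3^p min(k, (ε+1)^p), and define L and Λ as in Lemma 3. Then L = O(λ). Let the data set be (K, ε)-anonymous with

$$K=3^p(k+11\Lambda kL)=O(k\lambda^{e_p+1}).$$

Divide ℤ^p into a grid of cubical cells with ε+1 values on each side. The records of a cell form a clique. Call a cell *light* if it has fewer than k records.

A record and its neighbors lie in the 3^p cells around it, including its own. So each record of a light cell can be assigned to an adjacent cell that contains at least K/3^p of its neighbors. That cell is not light. We assign identical records to the same cell.

Fix a cell Q to which records are assigned. Reserve any k records of Q, and let A consist of the others. Let B consist of the records assigned to Q, with identical records treated as one vertex. Divide B into parts according to their light cells. Then |B| ≤ m, and every vertex of B has at least 11ΛkL neighbors in A.

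For a fixed part and a fixed issue i, the condition |a_i − b_i| ≤ ε takes one of three forms, according to the positions of the two cells. It always holds, or it says a_i ≤ b_i + ε, or it says −a_i ≤ ε − b_i. Each part therefore forms a p-dimensional dominance graph with A.

Apply Lemma 3. Each X_j, together with all records represented by P_j, is a clique of more than k records. Doing this for every Q covers the light cells by disjoint cliques. Every other cell keeps at least k records, which form one more clique. All steps take polynomial time for fixed p.

For p = 1, take K = 9k instead. There are at most two parts, and every vertex of B has at least 2k neighbors in A. Neighborhoods within a part are nested, so each part has 2k common neighbors. We can therefore give each part its own k-set. ∎

### 5.5 Many issues

The constants above grow quickly with p. We finish by showing that, for fixed k, the threshold has order 2^p. We use the following theorem.

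**Haxell's theorem [8]** *Let U and V be disjoint finite sets, and let every edge of a hypergraph consist of one element of U and ρ ≥ 1 elements of V. Suppose that for every nonempty U′ ⊆ U and every Y ⊆ V with |Y| ≤ (2ρ−1)(|U′|−1), some edge meets U′ and avoids Y. Then there are pairwise disjoint edges covering U.*

**Theorem 4** *For all p ≥ 1, ε ≥ 1 and k ≥ 2,*

$$2^p(k-1)+1\le\kappa(p,\epsilon,k)\le 2^{p+3}k^2 .$$

*Proof* Put t = 2^p. For the lower bound, take the t records of {1, 2ε+1}^p and t(k−1)−1 copies of (ε+1, …, ε+1). This data set is (t(k−1), ε)-anonymous. No two of the first t records are neighbors, so each needs its own k−1 central records. There are too few of these.

For the upper bound, let the data set be (8tk², ε)-anonymous. A record and its neighbors are covered by t cliques containing that record, one for each orthant around it. Choose a maximal family of disjoint cliques of exactly 2k records, and let U be the set of uncovered records. As U contains no clique of size 2k, every record has fewer than 2kt members of U within distance ε.

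Split each chosen clique into k couples, and let V be the set of all couples. A record u ∈ U and k−1 distinct couples form an edge if one record can be taken from each couple so that these records and u form a clique.

Let U′ and Y be as in Haxell's theorem, with ρ = k−1. The couples in Y contain at most 2(2k−3)|U′| records. By averaging, some u ∈ U′ has at most 4kt(2k−3) neighbors among them. The number of its neighbors in couples outside Y is then at least

$$8tk^2-2kt-4kt(2k-3)=10kt .$$

At least 10k of these lie in one clique with u, and they meet at least k−1 couples. So some edge contains u and avoids Y.

Haxell's theorem now gives disjoint cliques of size k that cover U and take at most one record from each couple. Every chosen clique keeps at least k records, which completes the decomposition. ∎

## 6 Conclusion and future work

We have bounded the level of (k, ε)-anonymity at which the clique decomposition of [14] requires no distortion. On long rating scales this level is superlinear in k as soon as there are two issues. For fixed p, a polylogarithmic factor always suffices. The order of the threshold is determined for p ≤ 3, and its logarithmic exponent is determined for p ≤ 5.

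We have not determined the exponent for p ≥ 6. Sections 5.3 and 5.4 add exactly one to the exponent in Lemma 2, so an exponent of ⌊p/2⌋−1 in that lemma would match Theorem 2 up to powers of log λ. Two further gaps remain: the factor log² λ for four and five issues, and the factor of order k in Theorem 4.
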